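\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\cnt}{\mathsf{n}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Test}{\mathsf{Test}}
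\newcommand{\Halve}{\mathsf{Halve}}

\begin{document}

\title{\bf Doubly exponential convergence for $\ell^p$-norm regularization with tensor kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Salzo, Suykens and Rosasco showed that $\ell^p$-regularized least squares can be solved through a tensor kernel at a linear rate that depends on the data. We give a deterministic dual method, with the same order of cost per step, that reaches accuracy $\eps$ on $n$ training points in $O_p(n\log^3 n\,\log\log(1/\eps))$ steps. The bound holds uniformly over kernels, data, regularization parameters and convex losses, with no nondegeneracy assumption. Its dependence on $\eps$ is optimal in the arithmetic model. At moderate accuracy the same method improves the known iteration bound for $\ell^q$ regression by a power of $\log(1/\eps)$.
\end{abstract}

\section{Introduction}

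Regularization by an $\ell^p$ norm with $1<p<2$ lies between ridge regression and the lasso. When the conjugate exponent $q$ is an even integer, the dual problem can be written in terms of a \emph{tensor kernel} of order $q$, and so infinitely many features can be handled \cite{SS}. Salzo, Suykens and Rosasco \cite{SSR} solved this dual problem by a gradient method with linesearch. Their main theorem gives linear convergence for the square loss, with a ratio that depends on the data and on the regularization parameter. For general convex losses they obtain an error $o(1/\sqrt m)$ after $m$ iterations. Later work on tensor kernels has addressed storage and subsampling \cite{HPSP}.

Rates that do not depend on the data are known for the closely related problem of $\ell^q$ regression \cite{BCLL,AKPS,JLS}; see also \cite{Bul,DN} on convex quartics. The best bound we know of in terms of the number $n$ of unknowns is due to Jambulapati, Liu and Sidford \cite{JLS}. Up to logarithms of the dimensions, they solve
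\begin{equation}\label{eq:beta}
n^{\beta}\log(1/\eps)\quad\text{linear systems, where}\quad \beta=\frac{q-2}{3q-2}.
\end{equation}
This rate is still linear. Superlinear rates for Newton-type methods are local, and they need a nonsingular Hessian or a sufficiently strong error bound \cite{LW}. Both can fail here. General methods of real algebraic geometry achieve a $\log\log(1/\eps)$ dependence, but at a cost exponential in $n$ \cite{Ren92}.

We show that linear convergence is not the limit. Up to logarithms of the dimensions, our algorithm needs
\[
n^\beta\log^{1-\beta}(1/\eps)\ \text{ steps if }\log(1/\eps)\le n,
\qquad\text{and at most}\quad n\log\log(1/\eps)\ \text{ steps beyond that.}
\]
The reason is that the dual objective has at most $n$ \emph{critical scales}. After a linear correction, which we call \emph{centering}, the work needed at a given scale depends on the number of critical scales nearby rather than on $n$. Ranges with no critical scale can be crossed superlinearly.

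Several tools come from earlier work. We use the two-sided estimates and the refinement step of \cite{AKPS}, Lewis ellipsoids \cite{Lew,CP} as preconditioners as in \cite{JLS,DN}, and Monteiro--Svaiter acceleration \cite{MS} with the damped momentum of \cite{CHJJS}. Skipping empty ranges of scales is an idea found in Renegar's root-finding algorithm \cite{Ren87} and in the interior point method of Vavasis and Ye \cite{VY}. What we add is the centering step, its analysis in Proposition~\ref{prop:center}, and the resulting rates.

Section~\ref{sec:main} presents the algorithm and the main theorem. Section~\ref{sec:theory} states the results on which the theorem rests. Section~\ref{sec:opt} gives a lower bound and the application to regression. All proofs are in the appendix.

\paragraph{Notation.}
Throughout, $1<p<2$, $1/p+1/q=1$, and $\KK$ is a countable set. The duality map is $J_q(u)=(\sign(u_k)\abs{u_k}^{q-1})_{k\in\KK}$. For a positive semidefinite matrix $P$ we write $\norm{h}_P^2=\scal{h}{Ph}$. The Bregman divergence of $f$ is $\DD_f(\alpha;h)=f(\alpha+h)-f(\alpha)-\scal{\nabla f(\alpha)}{h}$. The letters $c,C$ denote positive constants that depend only on $p$ and may change from one occurrence to the next. The same holds for the constants in $O(\cdot)$. Operations are counted in exact real arithmetic.

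\section{Motivation and main contribution}\label{sec:main}

We recall the dual problem, show on an example what obstructs a superlinear rate, and then describe the algorithm.

\subsection{Tensor kernel methods}

Let $\Phi=(\phi_k)_{k\in\KK}\colon\mathcal X\to\ell^q(\KK)$ be a feature map, $(x_i,y_i)_{1\le i\le n}$ a training set, and $\gamma>0$. Let $L$ be a real-valued loss, convex in its second variable. The problem is
\begin{equation}\label{eq:primal}
\min_{w\in\ell^p(\KK)}F(w),\qquad F(w)=\gamma\sum_{i=1}^nL(y_i,\scal{\Phi(x_i)}{w})+\frac1p\norm{w}_p^p .
\end{equation}
Put $a_k=(\phi_k(x_i))_{1\le i\le n}\in\R^n$ and $A\alpha=\sum_i\alpha_i\Phi(x_i)=(\scal{a_k}{\alpha})_{k\in\KK}$. The dual problem is to minimize over $\R^n$
\begin{equation}\label{eq:dual}
\Lambda=V+g,\qquad V(\alpha)=\frac1q\norm{A\alpha}_q^q,\qquad g(\alpha)=\gamma\sum_{i=1}^nL^*(y_i,-\alpha_i/\gamma),
\end{equation}
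where $L^*$ is the conjugate in the second variable. By \cite[Theorem~3.1]{SSR}, $\Lambda$ has a minimizer $\bar\alpha$, and $\bar w=J_q(A\bar\alpha)$ is the unique solution of \eqref{eq:primal}. For the square loss $L(y,t)=(y-t)^2/2$ one has $g(\alpha)=\norm{\alpha}_2^2/(2\gamma)-\scal{y}{\alpha}$.

We access the features only through the map
\[
\TT(S)=\sum_{k\in\KK}\scal{a_k}{Sa_k}^{q/2-1}a_ka_k^\top,\qquad S\succeq0 .
\]
With $H(\alpha)=\TT(\alpha\alpha^\top)$ we have $\nabla V(\alpha)=H(\alpha)\alpha$ and $\nabla^2V(\alpha)=(q-1)H(\alpha)$. If $q$ is even, the tensor kernel is $K(x_1',\dots,x_q')=\sum_k\phi_k(x_1')\cdots\phi_k(x_q')$, and expanding the power gives
\begin{equation}\label{eq:contraction}
\TT(S)_{ij}=\sum_{i_1,\dots,i_{q-2}=1}^nK(x_i,x_j,x_{i_1},\dots,x_{i_{q-2}})\,S_{i_1i_2}\cdots S_{i_{q-3}i_{q-2}} .
\end{equation}

By a \emph{Hilbertian subproblem} we mean the minimization of $g$ plus a convex quadratic function. This is the dual of an ordinary kernel machine with the same loss and fixed offsets. For the square loss it is one linear system. A \emph{step} consists of at most one evaluation of $\TT$, one Hilbertian subproblem, $O(1)$ evaluations of $g$, and $O(n^3)$ further operations.

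\subsection{Beyond linear convergence}\label{sec:example}

Take $q=4$, $A=\mathrm{Id}$ on $\R^2$ and $y=(1,0)$, so that $\bar\alpha_2=0$. For the square loss, Newton's method maps $\alpha_2$ to $2\alpha_2^3/(3\alpha_2^2+1/\gamma)$. This is at least $\alpha_2/2$ whenever $\alpha_2\ge\gamma^{-1/2}$, so the linear phase is arbitrarily long when $\gamma$ is large. For the absolute loss, the proximal Newton method maps $\alpha_2$ to $2\alpha_2/3$ forever.

In this example a Newton step suits the first coordinate, where $V$ is nearly quadratic. In the second coordinate $V$ is homogeneous of degree four, and one should move directly to its center. In general the two kinds of directions are unknown, change with the scale, and are mixed with intermediate ones. We treat all of them at once by the update
\[
v=\TT(\alpha\alpha^\top+S)^{-1}\nabla V(\alpha)
\]
for a suitable $S$. In the example, with $S$ diagonal, this reads $v_i=\alpha_i^3/(\alpha_i^2+S_{ii})$. It hardly moves a large coordinate and sends a small one much closer to zero.

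\subsection{A dual algorithm}

The algorithm uses a matrix $Q\succeq0$ and a number $\nu\ge\max\{n,2\}$ such that
\begin{equation}\label{eq:Q}
\norm{Ah}_q\le\norm{h}_Q\le\nu\norm{Ah}_q\qquad(h\in\R^n).
\end{equation}
For every feature map, such a $Q$ with $\nu=6n$ can be computed in $O(n\log^2\nu)$ steps (Lemma~\ref{lem:Q}). Like the Gram tensor, it depends only on the inputs $x_i$ and is computed once.

To \emph{center $\alpha$ at radius $r>0$}, start from $S=r^q(H(\alpha)+r^{q-2}Q)^{-1}$ and, writing $T=\TT(\alpha\alpha^\top+S)$ for the current $S$, repeat
\begin{equation}\label{eq:lewis}
S^{-1}\leftarrow\Big(1-\frac2q\Big)S^{-1}+\frac2q\,r^{-q}\,T
\qquad\text{until}\qquad \tfrac12T\preceq r^qS^{-1}\preceq2T .
\end{equation}
Then return $T$ and $v=T^{-1}\nabla V(\alpha)$. If $A$ is not injective, inverses are taken on $(\ker A)^\perp$.

Two subroutines are specified in Section~\ref{sec:theory} and constructed in the appendix. The routine $\Test(\alpha,\rho)$ accepts only if $\Lambda(\alpha)-\min\Lambda\le\rho^q$. The routine $\Halve(\alpha,\rho,\eta)$ is an accelerated method started from a center. It tries to reduce this bound to $(\rho/2)^q$, on the guess that at most $\eta^q$ critical scales are near $\rho$.

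\begin{algorithm}\label{algo}
Let $\alpha_0\in\dom g$ and $\rho_0>0$ satisfy $\Lambda(\alpha_0)-\min\Lambda\le\rho_0^q$. Put $\kappa=\min\{1,q-2\}$, $j=\lceil(q+1)/\kappa\rceil$, $J=\lceil C_0\log_2\nu\rceil$ and $\xi_0=2^{-J}$, where $C_0$ is a sufficiently large constant depending only on $p$. Start from $(\alpha,\rho,s)=(\alpha_0,\rho_0,1)$ and repeat the following round.
\begin{enumerate}
\item \emph{Long move.} Put $\xi=\xi_0^s$ and center $\alpha$ at radius $\rho\xi^{-j}$. Let $\alpha^+=v+h$, where $h$ minimizes
\begin{equation}\label{eq:newton}
\scal{\nabla V(v)}{h}+\frac{q-1}2\norm{h}_{H(v)}^2+\xi^{q+1}\norm{h}_T^2+g(v+h).
\end{equation}
If $\Test(\alpha^+,\xi\rho)$ accepts, set $(\alpha,\rho,s)\leftarrow(\alpha^+,\xi\rho,2s)$.
\item If the long move is rejected and $s>1$, set $s\leftarrow s/2$ and end the round.
\item \emph{Short move.} If the long move is rejected and $s=1$, try $\eta=1,2,4,\dots$ in turn. For each $\eta$ start from $z=\alpha$ and set $z\leftarrow\Halve(z,2^{-l}\rho,\eta)$ for $l=0,\dots,2J-1$. At the first $\eta$ for which $\Test(z,\xi_0\rho)$ accepts, set $(\alpha,\rho)\leftarrow(z,\xi_0\rho)$ and end the round.
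\end{enumerate}
\end{algorithm}

We write $\alpha_m$ for the value of $\alpha$ held after $m$ steps. With $\beta$ as in \eqref{eq:beta}, define
\[
\NN(n,D)=\begin{cases}n^\beta D^{1-\beta}&\text{if }1\le D\le n,\\[2pt]
n\,\big(1+\log(D/n)\big)&\text{if }D\ge n.\end{cases}
\]

\begin{theorem}\label{thm:main}
For every $p\in\left]1,2\right[$ there is a constant $C_p$ such that the following holds for every problem of the form \eqref{eq:primal}. Let $\alpha_0\in\dom g$ and $\Gamma_0=\Lambda(\alpha_0)+F(0)>0$. Run Algorithm~\ref{algo} with $\nu=6n$ and $\rho_0^q=\Gamma_0$, and put $w_m=J_q(A\alpha_m)$. If $0<\eps\le1/e$ and
\[
m\ge C_p\log^3(6n)\,\NN\big(n,\log(1/\eps)\big),
\]
then
\[
\Lambda(\alpha_m)-\min\Lambda\le\eps\,\Gamma_0\qquad\text{and}\qquad
\norm{w_m-\bar w}_p^2\le\eps\,(2q\Gamma_0)^{2/p}.
\]
In particular, for every $m\ge m_0:=C_p\,n\log^3(6n)$,
\begin{equation}\label{eq:double}
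\norm{w_m-\bar w}_p^2\le(2q\Gamma_0)^{2/p}\exp\big(-n\,e^{m/m_0-1}\big).
\end{equation}
\end{theorem}

\begin{remark}
One always has $\Gamma_0\ge0$, and $\alpha_0$ is optimal if $\Gamma_0=0$. For the square loss $\Gamma_0=\Lambda(\alpha_0)+(\gamma/2)\norm{y}_2^2$, the quantity that appears in \cite[Theorem~2.3]{SSR}. The bound \eqref{eq:double} remains true, with a larger $C_p$, if the steps spent on $Q$ are included in $m$.
\end{remark}

\paragraph{Cost per iteration.}
For even $q$ and the square loss, \eqref{eq:contraction} shows that a step costs $O(n^q)$ operations and uses only the Gram tensor. This is the order of one gradient evaluation in \cite{SSR}. The output is again a dual vector, so predictions are made by the same kernel formula. For other values of $q$, the map $\TT$ can be evaluated in $O(n^2\,\mathrm{card}\,\KK)$ operations and scalar powers when $\KK$ is finite.

\paragraph{Rate of convergence.}
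The bound in \cite[Theorem~2.3]{SSR} decreases geometrically, with a ratio governed by $\gamma$ and the stepsizes. The bound \eqref{eq:double} decreases doubly exponentially, at a speed that depends only on $n$ and $p$. Compared with \eqref{eq:beta}, and up to logarithms of the dimensions, we gain a factor $\log^\beta(1/\eps)$ in the first regime of $\NN$. In the second regime the dependence on $\eps$ is exponentially smaller. For the square loss one could also finish a linearly convergent method with Newton steps, but the time at which one can switch depends on $\gamma$ and the data, as Section~\ref{sec:example} shows.

\paragraph{General convex losses.}
The loss enters only through $g$, and its smoothness plays no role. For the hinge, absolute and insensitive losses, \eqref{eq:double} thus replaces the rate $o(1/\sqrt m)$ of \cite[Theorem~3.6]{SSR}. For these losses a step includes the solution of an ordinary support vector problem in $n$ variables, which we count as a single call.

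\section{Main elements of the analysis}\label{sec:theory}

In this section $A\colon\R^n\to\ell^q(\KK)$ is any linear map, $q>2$ is real, and \eqref{eq:Q} holds. The function $g$ is proper, convex and lower semicontinuous. We assume that $A$ is injective or that $g(\alpha)/\norm{\alpha}_2\to\infty$ at infinity. The latter holds in \eqref{eq:dual} because $L$ is finite. In either case $\Lambda=V+g$ and all the subproblems below have minimizers. We fix a minimizer $\bar\alpha$ of $\Lambda$ and put
\[
\Delta(\alpha)=\Lambda(\alpha)-\min\Lambda,\qquad\bar H=H(\bar\alpha).
\]
All our matrices vanish on $\ker A$. Inverses, determinants and eigenvalues refer to their restrictions to $(\ker A)^\perp$. We write $X\approx Y$ for $\nu^{-C}Y\preceq X\preceq\nu^CY$.

The iteration \eqref{eq:lewis} computes a regularized Lewis ellipsoid. Related iterations for explicit matrices are studied in \cite{CP,GSZ,Pad}. The version here uses only $\TT$, and its cost does not depend on the number of features.

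\begin{lemma}\label{lem:lewis}
For all $\alpha\in\R^n$ and $r>0$, the iteration \eqref{eq:lewis} stops after $O(\log^2\nu)$ steps. At that point
\[
T\approx H(\alpha)+r^{q-2}Q,\qquad\TT(S)\preceq\nu^Cr^{q-2}Q,\qquad
\norm{Ah}_q^2\le2r^{2-q}\norm{h}_T^2\quad(h\in\R^n).
\]
\end{lemma}

\begin{lemma}\label{lem:Q}
A matrix $Q$ satisfying \eqref{eq:Q} with $\nu=6n$ can be computed from $\TT$ with $O(n\log^2(6n))$ steps and $n$ scalar root extractions.
\end{lemma}

Let $\varrho_i^{q-2}$, with $\varrho_i\ge0$, be the eigenvalues of $Q^{-1}\bar H$, counted with multiplicity. The numbers $\varrho_i$ are the \emph{critical scales}. There are at most $n$ of them, and the algorithm does not know them. For $r>0$ and $0<\theta<1$ put
\[
\cnt(r,\theta)=\#\{i:\theta r<\varrho_i<r/\theta\}.
\]
The central estimate is that only the critical scales near $r$ displace the center.

\begin{proposition}\label{prop:center}
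Let $\Delta(\alpha)\le\rho^q$ and $r\ge\rho/\nu^2>0$. Let $T,v$ be obtained by centering $\alpha$ at radius $r$. Then, for every $\theta\in\left]0,1\right[$,
\[
\norm{v-\bar\alpha}_T^2\le C\rho^q+Cr^q\big(\cnt(r,\theta)+\nu^C\theta^{2-4/q}\big).
\]
\end{proposition}

The next three results describe the test and the two kinds of moves.

\begin{lemma}\label{lem:test}
There are a constant $C_1$, depending only on $p$, and a routine $\Test(\alpha,\rho)$, defined for $\alpha\in\dom g$ and taking $O(1)$ steps, with the following properties. It accepts only if $\Delta(\alpha)\le\rho^q$, and it accepts whenever $\Delta(\alpha)\le\nu^{-C_1}\rho^q$.
\end{lemma}

\begin{proposition}\label{prop:long}
There are constants $b,C_2$, depending only on $p$, such that a long move is accepted whenever $\Delta(\alpha)\le\rho^q$, $\xi\le\nu^{-C_2}$ and $\cnt(\rho,\xi^b)=0$.
\end{proposition}

\begin{proposition}\label{prop:halve}
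There are a constant $C_3$, depending only on $p$, and a routine $\Halve(\alpha,\rho,\eta)$ with the following properties. For $\alpha\in\dom g$ and $1\le\eta\le\nu^2$, it returns a point $z\in\dom g$ after $O(\eta^{q\beta}\log^2\nu)$ steps. If $\Delta(\alpha)\le\rho^q$ and $\cnt(\rho,\nu^{-C_3})\le\eta^q$, then $\Delta(z)\le(\rho/2)^q$.
\end{proposition}

Each critical scale can affect only $O(1)$ short moves, and $O(1)$ long moves of each length. Counting them gives the general form of our result.

\begin{theorem}\label{thm:general}
For every $D\ge1$, Algorithm~\ref{algo} satisfies $\Delta(\alpha_m)\le e^{-D}\rho_0^q$ for all $m\ge C\log^3(\nu)\,\NN(n,D)$.
\end{theorem}

\section{A lower bound and an application}\label{sec:opt}

For even $q$ and the square loss, once $Q$ and $\rho_0$ are known, Algorithm~\ref{algo} needs only the four arithmetic operations, comparisons, and constants depending on $q$ and $\nu$. The powers $\xi_0^s$ are obtained by squaring and are stored. In this model the dependence on $\eps$ in Theorem~\ref{thm:main} cannot be improved, even for one training point. The following statement is modelled on the lower bound for polynomial zeros in \cite{Ren87}.

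\begin{proposition}\label{prop:lower}
Let $q\ge4$ be even. Consider \eqref{eq:primal} with the square loss, $n=1$, $\gamma=1$ and a single feature $\Phi(x_1)=1$. Suppose that an algorithm with arbitrary real constants takes $y\in[1,2]$ as input and makes at most $m$ arithmetic operations and comparisons. If it always returns $\alpha$ with $\abs{J_q(\alpha)-\bar w}\le\eps$, then $m\ge(1-o(1))\log_2\log(1/\eps)$ as $\eps\to0$.
\end{proposition}

For an explicit matrix one can take $Q=A^\top A$, and Lemma~\ref{lem:Q} is not needed. This gives a direct comparison with \eqref{eq:beta}.

\begin{corollary}\label{cor:reg}
Let $q>2$ be real, let $X\in\R^{N\times n}$ have rank $n$, and let $y\in\R^N$ and $0<\eps\le1/e$. A point $z$ with $\norm{Xz-y}_q\le(1+\eps)\min_{z'}\norm{Xz'-y}_q$ can be computed deterministically in $O\big(\log^3(2N)\,\NN(n,\log(N/\eps))\big)$ steps. Each step takes $O(Nn^2)$ operations and scalar powers, the cost of one dense weighted least squares problem.
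\end{corollary}

\section{Conclusions}

Problems regularized by an $\ell^p$ norm can be solved at a doubly exponential rate that is uniform over the data and the loss. For even $q$ this requires only the tensor kernel. The results are theoretical, and we have not studied rounding errors or run experiments. Our constants deteriorate as $p$ approaches $1$ or $2$, and a pass over the Gram tensor still costs $n^q$ operations. We do not know whether the factor $n$ in front of $\log\log(1/\eps)$ is necessary.

\appendix
\section{Appendix}

We discard the indices $k$ with $a_k=0$. Since $\nu\ge\max\{n,2\}$, constants and powers of $n$ can be absorbed into $\nu^C$.

\subsection{Elementary estimates}

On a Euclidean space, the Hessian of $\norm{\cdot}^q/q$ at $x$ lies between $\norm{x}^{q-2}I$ and $(q-1)\norm{x}^{q-2}I$. The integral $\int_0^1(1-s)\norm{x+sh}^{q-2}ds$ is continuous, homogeneous of degree $q-2$, and positive for $(x,h)\neq0$. Since $x$ and $h$ lie in a plane, Taylor's formula and compactness give
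\begin{equation}\label{eq:power}
c\big(\norm{x}^{q-2}\norm{h}^2+\norm{h}^q\big)\le\DD_{\norm{\cdot}^q/q}(x;h)\le C\big(\norm{x}^{q-2}\norm{h}^2+\norm{h}^q\big).
\end{equation}
Summing the scalar case over $k$ yields
\begin{equation}\label{eq:breg}
c\big(\norm{h}_{H(\alpha)}^2+\norm{Ah}_q^q\big)\le\DD_V(\alpha;h)\le C\big(\norm{h}_{H(\alpha)}^2+\norm{Ah}_q^q\big).
\end{equation}
From $\abs{s+t}^{q-2}\le C(\abs{s}^{q-2}+\abs{t}^{q-2})$, H\"older's inequality and \eqref{eq:Q}, we get
\begin{equation}\label{eq:stab}
H(\alpha+h)\preceq C\big(H(\alpha)+H(h)\big)\preceq C\big(H(\alpha)+\norm{Ah}_q^{q-2}Q\big).
\end{equation}
Since $-\nabla V(\bar\alpha)\in\partial g(\bar\alpha)$, we have $\Delta(\alpha)\ge\DD_V(\bar\alpha;e)$ for $e=\alpha-\bar\alpha$. Together with \eqref{eq:breg} and the first inequality in \eqref{eq:stab}, this gives
\begin{equation}\label{eq:growth}
\norm{Ae}_q^q+\norm{e}_{\bar H}^2+\norm{e}_{H(\alpha)}^2\le C\Delta(\alpha).
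\end{equation}
Given $\alpha$ and $S$, we use the notation
\[
u_k=\scal{a_k}{\alpha},\qquad\sigma_k=\norm{a_k}_S,\qquad\pi_k=(u_k^2+\sigma_k^2)^{1/2}.
\]
Thus $\TT(\alpha\alpha^\top+S)=\sum_k\pi_k^{q-2}a_ka_k^\top$ and $\abs{\scal{a_k}{h}}\le\sigma_k\norm{h}_{S^{-1}}$.

\subsection{Lewis ellipsoids and centering}

\begin{proof}[Proof of Lemma~\ref{lem:lewis}]
Replacing $(\alpha,S)$ by $(\alpha/r,S/r^2)$, we may assume $r=1$. We work on $(\ker A)^\perp$, in coordinates where $Q=I$. Write $H=H(\alpha)$, $P=H+I$, $S_0=P^{-1}$ and $T(S)=\TT(\alpha\alpha^\top+S)$.

\emph{Comparison with $P$.} Diagonalizing $S$ and using the triangle inequality in $\ell^{q/2}$ gives $(\sum_k\sigma_k^q)^{2/q}\le\tr S$. By H\"older's inequality,
\begin{equation}\label{eq:TS}
\TT(S)\preceq(\tr S)^{q/2-1}I.
\end{equation}
Hence $T(S_0)\preceq C(H+\TT(S_0))\preceq\nu^CP$. If $\norm{z}_P=1$, then \eqref{eq:Q} gives
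\begin{equation}\label{eq:unit}
\max\{\norm{z}_H^2,\norm{Az}_q^q\}\ge\nu^{-C}.
\end{equation}
For $S=S_0$ we have $\sigma_k\ge\abs{\scal{a_k}{z}}$, so $\norm{z}_{T(S_0)}^2$ is at least the left side of \eqref{eq:unit}. Thus $T(S_0)\approx P$. The map $T(\cdot)$ is monotone, and $T(tS)\preceq t^{q/2-1}T(S)$ for $t\ge1$. Therefore, with a new constant in each conclusion,
\begin{equation}\label{eq:mono}
S\preceq\nu^CS_0\ \Rightarrow\ T(S)\preceq\nu^{C}P,\qquad
S\succeq\nu^{-C}S_0\ \Rightarrow\ T(S)\succeq\nu^{-C}P .
\end{equation}

\emph{A potential.} Put $\tau=2/q$ and
\[
\Psi(S)=\tau\sum_k(\pi_k^q-\abs{u_k}^q),\qquad f(S)=\Psi(S)-\log\det(PS).
\]
The function $\Psi$ is nonnegative and convex, vanishes at $0$, and has gradient $T(S)$. So $f(S_0)\le\tr(T(S_0)S_0)\le\nu^C$.

Let $t$ be the largest eigenvalue of $PS$. If $t\le1$, then $f(S)\ge0$. If $t\ge1$, choose $z$ with $\norm{z}_P=1$ and $S\succeq tzz^\top$. Since $\pi_k^q-\abs{u_k}^q\ge\max\{\abs{u_k}^{q-2}\sigma_k^2,\sigma_k^q\}$, \eqref{eq:unit} gives $f(S)\ge\nu^{-C}t-n\log t$. It follows that $f(S_0)-\inf f\le\nu^C$, and that $S\preceq\nu^CS_0$ whenever $f(S)\le f(S_0)$.

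\emph{One update.} Let $S_+$ be the update of $S$, let $\lambda_i$ be the eigenvalues of $ST(S)$, and put $\varphi(t)=t-1-\log t$. We claim that
\begin{equation}\label{eq:descent}
f(S)-\inf f\le\sum_i\varphi(\lambda_i),\qquad f(S)-f(S_+)\ge\sum_i\varphi(1-\tau+\tau\lambda_i).
\end{equation}
To check this, change coordinates so that $S=I$, and write $T=T(I)$. Convexity gives $f(X)-f(I)\ge\tr(T(X-I))-\log\det X$. The right side is minimal at $X=T^{-1}$, which proves the first inequality. For the second, Jensen's inequality in an eigenbasis of $X$ gives
\[
(u_k^2+\scal{a_k}{Xa_k})^{q/2}\le\pi_k^{q-2}\big(u_k^2+\scal{a_k}{X^{q/2}a_k}\big).
\]
Hence $\Psi(X)-\Psi(I)\le\tau\tr(T(X^{q/2}-I))$. Take $X=S_+=((1-\tau)I+\tau T)^{-1}$. Since $\lambda^\tau\le1-\tau+\tau\lambda$, we have $TX^{q/2}\preceq I$. Therefore
\[
f(S_+)-f(I)\le\sum_i\big(\tau(1-\lambda_i)+\log(1-\tau+\tau\lambda_i)\big),
\]
which is the second inequality.

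\emph{Termination.} By \eqref{eq:descent} the potential does not increase, so all iterates satisfy $S\preceq\nu^CS_0$. By \eqref{eq:mono} they all satisfy $T(S)\preceq\nu^CP$. Each $S^{-1}$ is a convex combination of $P$ and earlier matrices $T(S)$, so $S^{-1}\preceq\nu^CP$. Using \eqref{eq:mono} again, $S^{-1}\approx T(S)\approx P$ uniformly along the iteration. In particular $\lambda_i\ge\nu^{-C}$.

For $\lambda\ge\nu^{-C}$ we have $\varphi(1-\tau+\tau\lambda)\ge c\,\varphi(\lambda)/\log\nu$. Indeed, the ratio $\varphi(1-\tau+\tau\lambda)/\varphi(\lambda)$ is positive, tends to $\tau^2$ at $1$ and to $\tau$ at infinity, and behaves like $\varphi(1-\tau)/\log(1/\lambda)$ at $0$. So each update multiplies $f-\inf f$ by at most $1-c/\log\nu$. As long as some $\lambda_i\notin[1/2,2]$, the second inequality in \eqref{eq:descent} shows that $f-\inf f\ge c$. The iteration therefore stops after $O(\log^2\nu)$ updates.

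We have shown that $T\approx P$. The second assertion follows from \eqref{eq:TS} and $S\preceq\nu^CI$. Finally,
\[
\norm{Ah}_q^q\le\norm{h}_{S^{-1}}^{q-2}\sum_k\sigma_k^{q-2}\scal{a_k}{h}^2\le2^{q/2}\norm{h}_T^q.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Q}]
Let $E_l$ be the span of the first $l$ coordinate vectors $e_1,\dots,e_l$. We construct by induction a form $Q_l$ satisfying \eqref{eq:Q} on $E_l$. Apply Lemma~\ref{lem:lewis} to the restriction of $A$ to $E_l$, with $\alpha=0$ and $r=1$. Extend the resulting $S$ by zeros and put $T=\TT(S)$. For $l=0$ take $S=T=0$. Then $\sum_k\sigma_k^q=\tr(TS)\le2n$. By H\"older's inequality and Lemma~\ref{lem:lewis},
\[
\norm{h}_T\le\sqrt{2n}\,\norm{Ah}_q\quad(h\in\R^n),\qquad\norm{Ax}_q\le\sqrt2\,\norm{x}_T\quad(x\in E_l).
\]
Let $z$ minimize $\norm{\cdot}_T$ on $e_{l+1}+E_l$, so that $z$ is $T$-orthogonal to $E_l$. For $h=x+tz$ with $x\in E_l$, define
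\[
\norm{h}_{Q_{l+1}}^2=3\big(\norm{x}_T^2+t^2\norm{Az}_q^2\big).
\]
Then $\norm{Ah}_q\le\sqrt2\norm{x}_T+\abs{t}\norm{Az}_q\le\norm{h}_{Q_{l+1}}$. Conversely, $\norm{x}_T\le\norm{h}_T\le\sqrt{2n}\norm{Ah}_q$, and $\abs{t}\norm{Az}_q\le\norm{Ah}_q+\norm{Ax}_q\le3\sqrt n\norm{Ah}_q$. Hence $\norm{h}_{Q_{l+1}}\le6\sqrt n\norm{Ah}_q$. The only root needed is $\norm{Az}_q=\scal{z}{H(z)z}^{1/q}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:center}]
Write $H=H(\alpha)$, $e=\alpha-\bar\alpha$, $\bar u_k=\scal{a_k}{\bar\alpha}$ and $\bar P=\bar H+r^{q-2}Q$. By Lemma~\ref{lem:lewis}, \eqref{eq:stab}, \eqref{eq:growth} and $\rho\le\nu^2r$, we have $T\approx\bar P$. Since $Tv=H\alpha$,
\[
T(v-\bar\alpha)=He-\sum_k\omega_k\bar u_ka_k,\qquad\omega_k=\pi_k^{q-2}-\abs{u_k}^{q-2}.
\]
As $H\preceq T$, the first term satisfies $\norm{He}_{T^{-1}}^2\le\norm{e}_H^2\le C\rho^q$. For $0\le t\le1$ we have $1-(1-t)^{q/2-1}\le Ct$, so $0\le\omega_k\le C\sigma_k^2\pi_k^{q-4}$. By the Cauchy--Schwarz inequality,
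\begin{equation}\label{eq:bias}
\Big\lVert\sum_k\omega_k\bar u_ka_k\Big\rVert_{T^{-1}}^2\le\sum_k\frac{\omega_k^2\bar u_k^2}{\pi_k^{q-2}}\le C\sum_kb_k\sigma_k^2\pi_k^{q-2},\qquad b_k=\frac{\sigma_k^2\bar u_k^2}{\pi_k^4}.
\end{equation}

If $\abs{\bar u_k}>2\pi_k$, then $\abs{u_k-\bar u_k}\ge\abs{\bar u_k}/2>\pi_k$. The $k$th term of the last sum is then at most $\pi_k^{q-2}\bar u_k^2\le4\abs{u_k-\bar u_k}^q$. By \eqref{eq:growth} these terms add up to at most $C\rho^q$. The remaining terms add up to
\[
\tr(BS)\le2r^q\tr(BT^{-1}),\qquad\text{where}\quad B=\sum_{\abs{\bar u_k}\le2\pi_k}b_k\pi_k^{q-2}a_ka_k^\top .
\]
For these indices $b_k\le\bar u_k^2/\pi_k^2$ and $b_k\le4\sigma_k^2/\pi_k^2\le4$. In particular $B\preceq4T$.

Let $\delta=\theta^{1-2/q}$. Splitting the indices first according to whether $\abs{\bar u_k}\le\delta\pi_k$, and then according to whether $\sigma_k\le\delta\pi_k$, gives the two bounds
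\begin{equation}\label{eq:B}
B\preceq\delta^2T+4\delta^{2-q}\bar H,\qquad B\preceq4\delta^2T+4\delta^{2-q}\,\TT(S).
\end{equation}
Let $E_-$ and $E_+$ be spanned by the eigenvectors of $Q^{-1}\bar H$ with $\varrho_i\le\theta r$ and $\varrho_i\ge r/\theta$ respectively. As quadratic forms, $\bar H\le\theta^{q-2}\bar P$ on $E_-$, and $\TT(S)\le\nu^Cr^{q-2}Q\le\nu^C\theta^{q-2}\bar P$ on $E_+$. Moreover $\delta^2=\delta^{2-q}\theta^{q-2}=\theta^{2-4/q}$. Hence \eqref{eq:B} gives $B\le\nu^C\theta^{2-4/q}\bar P$ on each of $E_-$ and $E_+$.

These two spaces are $\bar P$-orthogonal and $B\succeq0$, so the same bound holds on $E_-\oplus E_+$ with an extra factor $2$. This subspace has codimension $\cnt(r,\theta)$ in $(\ker A)^\perp$, and $\bar P\approx T$. By the Courant--Fischer theorem, all but at most $\cnt(r,\theta)$ eigenvalues of $BT^{-1}$ are at most $\nu^C\theta^{2-4/q}$. The others are at most $4$. Thus
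\[
\tr(BT^{-1})\le4\,\cnt(r,\theta)+\nu^C\theta^{2-4/q},
\]
and the statement follows from \eqref{eq:bias}.
\end{proof}

\subsection{The test and the two moves}

We begin with a form of the refinement step of \cite{AKPS} that allows for the term $g$.

\begin{lemma}\label{lem:refine}
Let $f$ be convex and differentiable, $\alpha\in\dom g$, $\rho>0$ and $0<\mu\le1/2$. Suppose that $G,M\succeq0$ satisfy, for all $h$,
\[
\mu\big(\norm{h}_G^2+\norm{h}_M^q\big)\le\DD_f(\alpha;h)\le\mu^{-1}\big(\norm{h}_G^2+\norm{h}_M^q\big).
\]
Then the solution of one Hilbertian subproblem either certifies that $(f+g)(\alpha)-\inf(f+g)\le\rho^q$, or yields a point where $f+g$ is smaller than at $\alpha$ by at least $\mu^3\rho^q/4$.
\end{lemma}

\begin{proof}
Put $\Gamma=\rho^q$ and $P=G+\rho^{q-2}M$. Since $t^q\ge\rho^{q-2}t^2-\rho^q$ for $t\ge0$, we have $\DD_f(\alpha;h)\ge\mu(\norm{h}_P^2-\Gamma)$. If $\norm{h}_P^2\le\Gamma$, then $\norm{h}_M\le\rho$, and so $\DD_f(\alpha;h)\le\norm{h}_P^2/\mu$.

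Let $l(h)=\scal{\nabla f(\alpha)}{h}+g(\alpha+h)-g(\alpha)$. Let $h$ minimize $l+\mu\norm{\cdot}_P^2$, with minimum value $-\Theta$. The lower bound gives $(f+g)(\alpha)-\inf(f+g)\le\Theta+\mu\Gamma$, so we certify if $\Theta\le\Gamma/2$. Otherwise $-l(h)\ge\mu(\Gamma+\norm{h}_P^2)$. Put $t=\mu^2\Gamma/(2(\Gamma+\norm{h}_P^2))$. Then $t\le1$ and $\norm{th}_P^2\le\mu^4\Gamma/4$. By convexity of $l$,
\[
(f+g)(\alpha+th)-(f+g)(\alpha)\le t\,l(h)+\norm{th}_P^2/\mu\le-\mu^3\Gamma/4.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
By \eqref{eq:breg} and \eqref{eq:Q}, Lemma~\ref{lem:refine} applies with $f=V$, $G=H(\alpha)$, $M=Q$ and $\mu=c\nu^{-q}$. Accept if and only if it certifies. A rejection implies $\Delta(\alpha)\ge\mu^3\rho^q/4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:long}]
Put $\eta=\xi^j$, $r=\rho/\eta$ and $\delta=\xi^{q+1}$. Choose $b$ with $(b-j)(2-4/q)\ge qj+1$, and let $\theta=\xi^{b-j}$. Then $\cnt(r,\theta)\le\cnt(\rho,\xi^b)=0$. For $C_2$ large we also have $\nu^C\theta^{2-4/q}\le\eta^q$. Proposition~\ref{prop:center} therefore gives
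\[
\norm{v-\bar\alpha}_T\le R:=C\rho^{q/2}=C\eta^{q/2}r^{q/2}.
\]
By Lemma~\ref{lem:lewis}, \eqref{eq:Q} and \eqref{eq:growth},
\[
\norm{\alpha-\bar\alpha}_T^2\le\nu^C(\rho^q+r^{q-2}\rho^2)\le\nu^C\eta^2r^q .
\]
Since $S^{-1}\preceq2r^{-q}T$, for $C_2$ large these bounds give $\norm{v-\alpha}_{S^{-1}}\le1$. Hence $\abs{\scal{a_k}{v}}\le2\pi_k$.

If $\norm{h}_T\le2R$, then $\abs{\scal{a_k}{h}}\le C\eta^{q/2}\pi_k\le\pi_k$. The function $\abs{\cdot}^{q-2}$ is $\kappa$-H\"older on $[-3,3]$, so
\[
\big\lvert\,\abs{\scal{a_k}{v+h}}^{q-2}-\abs{\scal{a_k}{v}}^{q-2}\big\rvert\le C\eta^{\kappa q/2}\pi_k^{q-2}\le C\delta^{q/2}\pi_k^{q-2}.
\]
As $q>2$, for $C_2$ large this gives $-\delta T\preceq\nabla^2V(v+h)-\nabla^2V(v)\preceq\delta T$. Let $\Omega(h)$ be the function \eqref{eq:newton} plus the constant $V(v)$. By Taylor's formula, for $\norm{h}_T\le2R$,
\[
\Lambda(v+h)+\tfrac12\delta\norm{h}_T^2\le\Omega(h)\le\Lambda(v+h)+\tfrac32\delta\norm{h}_T^2 .
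\]
Thus $\Omega(\bar\alpha-v)\le\min\Lambda+\frac32\delta R^2$, whereas $\Omega(h)\ge\min\Lambda+2\delta R^2$ if $\norm{h}_T=2R$. By convexity every minimizer of $\Omega$ has $\norm{h}_T<2R$. Therefore
\[
\Delta(\alpha^+)\le\tfrac32\delta R^2=C\xi\,(\xi\rho)^q .
\]
For $C_2$ large, Lemma~\ref{lem:test} shows that the move is accepted.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:halve}]
We describe the routine and bound its number of steps assuming the two hypotheses of the last assertion. On a general input it is stopped once that bound is reached. It returns the iterate $\alpha$ with the smallest value of $\Lambda$. Replacing $g$ by $\rho^{-q}g(\rho\,\cdot)$ and $\alpha$ by $\alpha/\rho$, we may assume $\rho=1$.

\emph{Initialization.} Center $\alpha$ at radius $r=1/\eta$ and put $M=2r^{2-q}T$. In this proof, norms, inner products and gradients without a subscript refer to $M$. By Lemma~\ref{lem:lewis}, $\norm{Ah}_q\le\norm{h}$. Apply Proposition~\ref{prop:center} with $\theta=\nu^{2-C_3}$ and $C_3$ large. Since $\cnt(r,\theta)\le\cnt(1,\nu^{-C_3})\le\eta^q$, we get $\norm{v-\bar\alpha}_T^2\le C$. That is,
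\[
\norm{v-\bar\alpha}\le R:=C\eta^{(q-2)/2},\qquad R\ge1 .
\]
Moreover $M\preceq\nu^C(\bar H+Q)$, so by \eqref{eq:growth} and \eqref{eq:Q},
\begin{equation}\label{eq:level}
\Delta(z)\le2\quad\Longrightarrow\quad\norm{z-\bar\alpha}\le\nu^C .
\end{equation}

\emph{The iteration.} Put $\vartheta=R^{-2q/(3q-2)}$ and $\lambda=\vartheta^{1-2/q}$, so that $\lambda\vartheta^2=R^{-2}$. Let $\psi(h)=\frac\lambda2\norm{h}^2+\frac1q\norm{h}^q$. Let $\eps_1=\nu^{-C_4}$, with $C_4$ large. One iteration sets $\hat\alpha=(1-\vartheta)\alpha+\vartheta v$, finds a point $z$ that minimizes $\Lambda+\psi(\cdot-\hat\alpha)$ up to $\eps_1$, and puts
\[
d=z-\hat\alpha,\qquad t=\frac{\lambda}{\lambda+\norm{d}^{q-2}},\qquad\alpha_+=(1-t)\alpha+tz,\qquad v_+=v+\frac d\vartheta .
\]
The potential $\mathcal E=\Delta(\alpha)+\frac12\lambda\vartheta^2\norm{v-\bar\alpha}^2$ is initially at most $3/2$. We show that, as long as $\mathcal E\le3/2$ and $\Delta(\alpha)>2^{-q}$, an iteration takes $O(\log\nu)$ steps and decreases $\mathcal E$ by at least $2^{-q-2}\vartheta$. Since $\mathcal E\ge0$ and $1/\vartheta=O(\eta^{q\beta})$, this proves the proposition.

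\emph{Cost of an iteration.} Let $f=V+\psi(\cdot-\hat\alpha)$. By \eqref{eq:power}, \eqref{eq:breg} and $\norm{Ah}_q\le\norm{h}$, Lemma~\ref{lem:refine} applies to $f$ at every $z\in\dom g$, with $\mu=c$ and $G=H(z)+(\lambda+\norm{z-\hat\alpha}^{q-2})M$. Hence $O(1)$ applications divide any known bound on the optimality gap of $f+g$ by $2^q$. We start at $z=\alpha$. There the gap is at most $\Delta(\alpha)+\psi(\vartheta(\alpha-v))\le\nu^C$, by \eqref{eq:level} and $\norm{v-\bar\alpha}\le2R$. So $O(\log\nu)$ steps suffice.

\emph{Decrease of the potential.} Let $\alpha'=(1-\vartheta)\alpha+\vartheta\bar\alpha=\hat\alpha-\vartheta(v-\bar\alpha)$. Then $\norm{\alpha'-\hat\alpha}\le2R$ and $\Delta(\alpha')\le(1-\vartheta)\Delta(\alpha)$. Comparing the values of $f+g$ at $z$ and $\alpha'$ gives $\norm{d}\le\nu^C$.

Next compare the values at $z$ and $z+\sqrt{\eps_1}(\alpha'-z)$. The function $\Lambda$ is convex, and the Hessian of $\psi(\cdot-\hat\alpha)$ is bounded by $\nu^C$ on the segment $[z,\alpha']$. After division by $\sqrt{\eps_1}$ we obtain
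\[
\Lambda(z)\le\Lambda(\alpha')+\scal{\nabla\psi(d)}{\alpha'-z}+\nu^C\sqrt{\eps_1},
\]
where $C$ does not depend on $C_4$. Now $\nabla\psi(d)=\lambda d/t$ and $\alpha'-z=-d-\vartheta(v-\bar\alpha)$. Hence
\[
\Delta(\alpha_+)\le(1-t)\Delta(\alpha)+t\Delta(z)\le(1-t\vartheta)\Delta(\alpha)-\lambda\norm{d}^2-\lambda\vartheta\scal{d}{v-\bar\alpha}+\nu^C\sqrt{\eps_1}.
\]
The second term of $\mathcal E$ changes by $\lambda\vartheta\scal{d}{v-\bar\alpha}+\frac\lambda2\norm{d}^2$. Adding,
\[
\mathcal E_+\le\mathcal E-t\vartheta\Delta(\alpha)-\tfrac\lambda2\norm{d}^2+\nu^C\sqrt{\eps_1}.
\]
If $\norm{d}^{q-2}\le\lambda$, then $t\ge1/2$ and $t\vartheta\Delta(\alpha)\ge2^{-q-1}\vartheta$. Otherwise $\frac\lambda2\norm{d}^2\ge\frac12\lambda^{q/(q-2)}=\vartheta/2$. Since $\vartheta\ge\nu^{-C}$, for $C_4$ large the error term is at most $2^{-q-2}\vartheta$. The claimed decrease follows.
\end{proof}

\subsection{Convergence of the dual algorithm}

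\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take $C_0\ge\max\{1,C_1,C_2,C_3\}$. Every change of $(\alpha,\rho)$ is certified by $\Test$, so $\Delta(\alpha)\le\rho^q$ holds throughout.

\emph{One short move.} Let $k=\cnt(\rho,\xi_0^3)\le n$. For $0\le l<2J$ we have $\cnt(2^{-l}\rho,\nu^{-C_3})\le k$. Let $\eta\ge1$ be the least power of two with $\eta^q\ge k$, so that $\eta\le\nu^2$. For this $\eta$, Proposition~\ref{prop:halve} gives $\Delta(z)\le(\xi_0^2\rho)^q$, and so $\Test(z,\xi_0\rho)$ accepts. Summing the geometric series over the values of $\eta$ tried, the move takes $O((1+k)^\beta\log^3\nu)$ steps.

\emph{The number of rounds.} Write $\rho=\rho_0\xi_0^t$ and call the integer $t$ the position. Write each nonzero critical scale as $\varrho_i=\rho_0\xi_0^{t_i}$ with $t_i\in\R$. An accepted long move adds $s$ to the position, and a short move adds $1$. Since $\xi_0^q\le1/e$, it suffices to count the steps in the rounds that start at a position $t<D$. A value $s>1$ is first reached after an accepted move of length $s/2$, so $s\le2D$ in these rounds.

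Fix $s$ and consider the rejected long moves made with this value. Their positions are at least $s/2$ apart. Indeed, for $s=1$ each rejection is followed by a short move, and for $s>1$ the value $s$ can only be regained through an accepted move of length $s/2$. These positions lie in $[0,D[$. By Proposition~\ref{prop:long}, each of them is also within distance $bs$ of some $t_i$. So there are at most $C\min\{n,D/s\}$ such rejections.

Summing over the powers of two $s\le2D$, the total number of rejections is $O(D)$ if $D\le n$, and $O(n(1+\log(D/n)))$ otherwise. In both cases it is $O(\NN(n,D))$. An acceptance doubles $s$ and a rejection at most halves it. So the number of acceptances exceeds the number of rejections by at most $\log_2(4D)$. There are thus $O(\NN(n,D))$ rounds, and by Lemma~\ref{lem:lewis} each long move takes $O(\log^2\nu)$ steps.

\emph{All short moves.} By the case $s=1$ above, their number is $U\le C\min\{n,D\}$. They start at distinct integer positions, and each $t_i$ is at distance less than $3$ from at most six integers. The corresponding values $k_1,\dots,k_U$ therefore add up to at most $6n$. By concavity,
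\[
\sum_{l=1}^U(1+k_l)^\beta\le U^{1-\beta}(U+6n)^\beta\le Cn^\beta\min\{n,D\}^{1-\beta}\le C\,\NN(n,D).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $L^*(y_i,\cdot)\ge-L(y_i,0)$, we have $g\ge-F(0)$, and hence $\Delta(\alpha_0)\le\Gamma_0$. Theorem~\ref{thm:general} with $D=\log(1/\eps)$ gives $\Delta(\alpha_m)\le\eps\Gamma_0$.

We pass to the primal variable as in \cite[Proposition~3.2]{SSR}, keeping explicit constants. Put $w=w_m$ and $d=\bar w-w$. Then
\[
\norm{w}_p^p=qV(\alpha_m)\le q\big(\Lambda(\alpha_m)+F(0)\big)\le2q\Gamma_0,
\]
and the same bound holds for $\bar w$. By the Fenchel--Young equality and Taylor's formula with integral remainder,
\begin{align*}
\Delta(\alpha_m)\ge\DD_V(\bar\alpha;\alpha_m-\bar\alpha)
&=\tfrac1p\norm{\bar w}_p^p-\tfrac1p\norm{w}_p^p-\scal{A\alpha_m}{d}\\
&=(p-1)\int_0^1(1-t)\sum_{d_k\ne0}\abs{w_k+td_k}^{p-2}d_k^2\,dt .
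\end{align*}
By H\"older's inequality the sum is at least $\norm{d}_p^2\,\norm{w+td}_p^{p-2}\ge\norm{d}_p^2\,(2q\Gamma_0)^{1-2/p}$. Since $2/(p-1)\le2q$, we get $\norm{d}_p^2\le\eps(2q\Gamma_0)^{2/p}$. The choice $\log(1/\eps)=n\,e^{m/m_0-1}$ gives \eqref{eq:double}.
\end{proof}

\subsection{The lower bound and $\ell^q$ regression}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Here $\bar w=\bar\alpha^{q-1}$, where $\bar\alpha\in[1/2,1]$ solves $\bar\alpha^{q-1}+\bar\alpha=y$. For small $\eps$ the output therefore satisfies $\abs{\alpha^{q-1}+\alpha-y}\le C\eps$.

Put $d=2^m$. The computation tree has at most $2d$ nodes, and each computes or tests a rational function of $y$ of degree at most $d$. Remove from $[1,2]$ the zeros and poles of the nonzero functions that are tested. What remains contains an interval $I$ of length at least $c/d^2$. On $I$ the output is a single rational function $R=U/W$, with $\deg U,\deg W\le d$.

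Normalize $W(y)=\prod_l(y-z_l)/\max\{1,\abs{z_l}\}$, so that $\abs{W}\le3^d$ on $I$. Choose $r\in[10,11]$ at distance at least $1/(2d+2)$ from every $\abs{z_l}$. Then $\abs{W}\ge(c/d)^d$ on the complex circle $\abs{y}=r$.

The polynomial $U^{q-1}+UW^{q-2}-yW^{q-1}$ has degree at most $qd$ and is bounded by $C\eps\,3^{qd}$ on $I$. By the Bernstein--Walsh inequality, a polynomial of degree $k$ bounded by $1$ on $I$ is bounded by $(C/\abs{I})^k$ on the disc $\abs{y}\le11$. Hence
\[
\abs{R(y)^{q-1}+R(y)-y}\le\eps\,(Cd)^{Cd}\qquad\text{for }\abs{y}=r .
\]
Suppose that the right side is at most $1$. Then $R^{q-1}+R$ winds exactly once around $0$ along the circle, as $y$ does. Also $\abs{R}>1$ on the circle, since otherwise $\abs{y}\le3$. So $\abs{R^{q-1}}>\abs{R}$, and the winding number of $R^{q-1}+R$ is $q-1$ times that of $R$. This is impossible because $q-1\ge3$. Thus $\log(1/\eps)\le Cd\log(Cd)$, and the claim follows.
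\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reg}]
If $y$ lies in the range of $X$, least squares solves the problem. Otherwise $A=[X,-y]$ is injective and $n+1\le N$. Let $g$ be the indicator function of $\{\alpha\in\R^{n+1}:\alpha_{n+1}=1\}$. Then \eqref{eq:Q} holds with $Q=A^\top A$ and $\nu=N$, and each Hilbertian subproblem is a linear system. Start from the least squares solution $\alpha_0$, with $\rho_0^q=V(\alpha_0)\le N^{q/2}\min\Lambda$. Apply Theorem~\ref{thm:general} with $D=\log(N^{q/2}/\eps)$. Since $\NN$ is nondecreasing in both variables and homogeneous of degree one, $\NN(n+1,D)\le C\,\NN(n,\log(N/\eps))$.
\end{proof}

\end{document}
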